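\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\es}{\varepsilon^*}
\newcommand{\qb}{\overline{q}}
\newcommand{\dm}{\Delta_{\min}}
\newcommand{\va}{\mathbf{a}}

\begin{document}
\title{A Short Proof of Logarithmic Regret for Auction-Based Spectrum Access in Dense Device-to-Device Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The links of a dense Device-to-Device (D2D) network can learn an optimal time-frequency allocation by alternating random exploration, a carrier-sensing auction and exploitation. Boyarski, Wang and Leshem bound the regret of this protocol by $O(N^3\ln N\ln T)$ for $N$ links and $T$ slots. Their argument uses nine lemmas and outside results on auctions and binomial tails. We give a proof in three short lemmas, whose only outside ingredient is Hoeffding's inequality. It keeps the original phase lengths and needs neither a unique optimum nor independence between links. As in the original argument, the bound holds per link, and the auction is analyzed at its final bid step. We show that neither qualification can simply be dropped: the total regret can be of order $N^4\ln T$, and slow $\varepsilon$-scaling can make it linear in $T$. For fast scaling, we recover the bound by changing one constant in the schedule.
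\end{abstract}

\section{Introduction}
An ad-hoc D2D network has no controller to measure its channels or to assign them. Each link must estimate its own Quality of Service (QoS), and the links must then settle on disjoint resources using little more than carrier sensing. The cost of doing so is measured by the regret, which is the QoS lost relative to the best fixed allocation.

The protocol of Boyarski, Wang and Leshem~\cite{BWL} addresses the dense case, in which links outnumber channels. Their main theorem states that its regret is logarithmic in time. This paper gives a shorter proof. The idea is to track only what the auction responds to, namely the difference between one link's values for two resources. Sampling, dithering, the bid step and quantization together distort this difference by less than $1/N$ of the QoS resolution. A sum over the $N$ links then shows that the auction finds a true optimum.

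Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:protocol} recall the model and the protocol. The entire proof of the main theorem is in Section~\ref{sec:regret}. Section~\ref{sec:scaling} and the appendices deal separately with $\varepsilon$-scaling, and Section~\ref{sec:conclusion} concludes.

\section{Related Works}
\label{sec:related}
\subsection{Auctions for Distributed Assignment}
The auction algorithm is due to Bertsekas~\cite{Ber}. So are two arguments that we reuse: an object without bids limits all prices, and approximate complementary slackness sums to near-optimality. Naparstek and Leshem~\cite{NL} replaced public prices by private bids and the auctioneer by carrier sensing, and showed that both termination and near-optimality survive. Our Lemmas~\ref{lem:time} and~\ref{lem:opt} adapt their Lemma~3 and Theorem~1, with full proofs. A recent extension of this auction to non-orthogonal access, with known channel statistics, appears in~\cite{FC}.

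\subsection{Learning the Allocation}
Epochs of exploration, matching and doubling exploitation are used in~\cite{NKJ}. Zafaruddin \emph{et al.}~\cite{ZBLN} combined them with the auction of~\cite{NL}, and~\cite{BWL} added time division and a bounded contention window. The analyses in~\cite{ZBLN,BWL} first bound the number of collision-free samples, then bound each estimate, and finally compare the auction's output with the optimum of the estimated problem. To our knowledge,~\cite{BWL} contains the only earlier proof of the theorem considered here.

\subsection{Contribution of This Work}
Three changes shorten the proof.
\begin{enumerate}
\item We bound differences of estimates, and use the standard device of averaging Hoeffding's bound over the random sample size. No separate event for insufficient sampling is needed. Passing to differences also doubles the error exponent, which lets us keep the original exploration length.
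\item We compare the auction's output directly with a true optimum. The estimated optimum never appears. This removes the separation claim of~\cite[Lemma~7]{BWL}, which can fail when two allocations have equal welfare.
\item We charge random tie-breaking to the bids that it defeats. Three sentences replace the analysis of contention loads in~\cite[Appendix~C]{BWL}.
\end{enumerate}

\section{System Model}
\label{sec:model}
There are $N$ synchronized links and $K<N$ channels, each divided in time into $M=\lceil N/K\rceil$ parts. This gives $A=KM$ resources, and $N\le A<2N$. A \emph{slot} is one pass over all resources, during which each link uses at most one of them. If link $n$ is alone on resource $a$, it receives a random QoS in $[0,\qb]$ with unknown mean $q_{n,a}$. Colliding links receive zero. The array of QoS values is i.i.d.\ over slots, but its entries within a slot may be dependent.

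Let $W(\va)$ be the expected total QoS of an action profile $\va$, and let $W^*\le N\qb$ be its maximum. An \emph{allocation} is a profile without collisions. Since $A\ge N$, some allocation $\va^*$ attains $W^*$. The means are integer multiples of a resolution $\dm\le\qb$, and we choose units in which $\dm=1$. Hence
\begin{equation}
\label{eq:gap}
W(\va)>W^*-1\quad\Longrightarrow\quad W(\va)=W^*.
\end{equation}
This is the gap assumed in~\cite[proof of Lemma~1]{BWL}. The regret after $T$ slots is
\begin{equation}
\label{eq:regret}
R=\Ep\sum_{t=1}^T\bigl(W^*-W(\va_t)\bigr),
\end{equation}
where a slot spent on the auction earns nothing.

\section{Protocol Structure}
\label{sec:protocol}
Epoch $j$ consists of $L_1$ exploration slots, an auction, and $L_3^j$ exploitation slots in which every link uses the resource it has won. Throughout, $\es=1/(8N)$.

\subsection{Exploration Phase}
In each slot, the links choose resources independently and uniformly. Let $\tilde q_{n,a}$ be the average of the collision-free samples of $a$ that link $n$ has gathered in all exploration phases so far, or zero if there are none. The link enters the auction with the values $\hat q_{n,a}=\tilde q_{n,a}+d_{n,a}$. The dithers $d_{n,a}$ are independent and uniform on $[-\es,\es]$.

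\subsection{Auction Phase}
Link $n$ keeps private bids $b_{n,a}$ and profits $g_{n,a}=\hat q_{n,a}-b_{n,a}$. Initially all bids are zero and all links are unassigned. An iteration with step $\varepsilon\in[\es,1/4]$ runs as follows.
\begin{enumerate}
\item Each unassigned link chooses its most profitable resource. It \emph{raises} its bid there until that profit is $\varepsilon$ below its second-largest profit. Each assigned link repeats its bid for the resource it holds.
\item The bids are quantized into cells of width at most $\es$ and compared digit by digit in $\lambda=O(\ln(N\qb))$ back-off blocks.\footnote{Like~\cite{BWL}, we take the quantizer to cover the bids it must compare. They may exceed $\qb$ slightly, but one extra digit suffices. If a resource other than the chosen one has received no bid, the raised bid is at most $\qb+2\es+\varepsilon<2\qb$. Otherwise the bidder is the last unassigned link and takes the last free resource unopposed.} On each resource, the bidders below the highest occupied cell drop out.
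\item Random blocks follow as long as some resource has several bidders left. Each of them tosses a fair coin to decide whether to transmit, and a silent bidder drops out if it hears a rival. The survivor holds the resource. Links that dropped out in either stage are unassigned.
\item A notification slot ends the auction if every link is assigned.
\end{enumerate}
We charge one full slot for each block, run on all resources in parallel.

Algorithm~3 of~\cite{BWL} starts at $\varepsilon=1/4$ and shrinks the step to $\es$, whereas the optimality proof in~\cite[Lemma~8]{BWL} takes $\varepsilon=\es$. Our main theorem takes $\varepsilon=\es$ as well. Section~\ref{sec:scaling} shows that it would be false for an arbitrary rate of shrinking.

\section{Regret Analysis of the Protocol}
\label{sec:regret}
\begin{theorem}[Main Theorem]
\label{thm:main}
Let $\varepsilon=\es$, $L_1=10N^3\qb^2\dm^{-2}$ and $c_12^j\le L_3^j\le c_22^j$, with constants $c_1,c_2>0$. Then each auction lasts at most $L_2=cN^3\ln N$ slots in expectation, where $c$ depends only on $\qb/\dm$. Moreover, for every $T\ge2$,
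\begin{equation}
\label{eq:main}
R\le W^*\Bigl[(L_1+L_2)\log_2\bigl(2+T/c_1\bigr)+260\,c_2N^3\Bigr].
\end{equation}
In particular, the regret per link is $R/N=O(N^3\ln N\ln T)$.
\end{theorem}

This is~\cite[Theorem~1]{BWL}, with the conventions of its proof made explicit. The lower bound on $L_3^j$ is used in~\cite[Section~V-C]{BWL}. The length $L_2$ bounds a mean, as in~\cite[Lemma~6]{BWL}, because coin tossing has no deterministic deadline.

The factor $W^*\le N\qb$ also appears in~\cite[Section~V-C]{BWL}, although the statement there omits it. It cannot be removed. If $A=N$ and every QoS equals $\qb$, an exploring link collides with probability at least $1/2$. Each exploration phase then loses at least $L_1W^*/2$, so $R=\Omega(N^4\ln T)$ as $T\to\infty$.

We prove that exploration rarely misjudges a difference, that the auction is short, and that it is optimal when no difference is misjudged.

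\subsection{Accuracy of the Exploration Phase}
Hoeffding's inequality~\cite{Hoe} states that if the $X_i$ are independent and $X_i$ lies in an interval of length $r_i$, then for $\theta>0$,
\[
\Pr\Bigl(\sum\nolimits_i(X_i-\Ep X_i)\ge\theta\Bigr)\le\exp\Bigl(-2\theta^2\big/\sum\nolimits_i r_i^2\Bigr).
\]
A slot is designated for exploration before its QoS is drawn, so the exploration slots are i.i.d.\ despite the random auction lengths. Write $\xi_{n,a}=\tilde q_{n,a}-q_{n,a}$ for the errors after exploration phase $j$. Let $E^j(\theta)$ be the event that $\xi_{n,a}-\xi_{n,a'}\ge\theta$ for some $n,a,a'$.

\begin{lemma}
\label{lem:explore}
For $0<\theta\le1/4$,
\[
\Pr\bigl(E^j(\theta)\bigr)\le8N^3\exp\Bigl(-0.29\,\frac{jL_1\theta^2}{N\qb^2}\Bigr).
\]
\end{lemma}
\begin{IEEEproof}
Put $x=\theta^2/\qb^2\le1/16$. Fix $n$ and $a\ne a'$, and let $v$ and $v'$ be the two sample counts. Condition on all exploration choices. The $v+v'$ samples come from distinct slots and are therefore independent. By Hoeffding's inequality, $\xi_{n,a}-\xi_{n,a'}\ge\theta$ has conditional probability at most
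\[
\exp\Bigl(\frac{-2x}{1/v+1/v'}\Bigr)\le e^{-x\min(v,v')}\le e^{-xv}+e^{-xv'}.
\]
The last bound holds trivially if $v$ or $v'$ is zero.

Each count is binomial, with $jL_1$ trials and success probability $\rho=A^{-1}(1-1/A)^{N-1}$. Since $1-1/A\ge e^{-1/(A-1)}$ and $1/2<N/A\le1$, we have $N\rho\ge(N/A)e^{-N/A}>0.3$. Also $1-e^{-x}\ge31x/32$. Hence
\[
\Ep\,e^{-xv}=\bigl(1-\rho(1-e^{-x})\bigr)^{jL_1}\le e^{-0.29\,jL_1x/N},
\]
and likewise for $v'$. A union bound over the at most $NA^2\le4N^3$ triples $(n,a,a')$ finishes the proof.
\end{IEEEproof}

\subsection{Duration and Outcome of the Auction Phase}
A holder always competes again with the same bid. Consequently, \emph{once a resource receives a bid, it remains held, and the cell of its winning bid never goes down.} Both lemmas below rest on this observation.

\begin{lemma}
\label{lem:time}
For any estimates and any steps $\varepsilon\ge\es$, the auction lasts at most $20(\lambda+3)N^3\qb$ slots in expectation.
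\end{lemma}
\begin{IEEEproof}
While some link is unassigned, fewer than $A$ resources are held, so some resource $a_0$ has received no bid. If link $n$ is about to raise $b_{n,a}$, then $g_{n,a}\ge g_{n,a_0}$, that is,
\[
b_{n,a}\le\hat q_{n,a}-\hat q_{n,a_0}\le\qb+2\es.
\]
A raise adds at least $\es$, so $b_{n,a}$ is raised at most $\qb/\es+3\le10N\qb$ times. In total there are at most $B=20N^3\qb$ raises. Every iteration contains one, so the digit blocks and notifications take at most $(\lambda+1)B$ slots.

A link that drops out makes a raise in the next iteration, so there are at most $B$ drop-outs. Whatever the past, a random block causes a drop-out with probability at least $1/2$, since two rivals toss different coins with that probability. The expected number of random blocks is thus at most $2B$.
\end{IEEEproof}

\begin{lemma}
\label{lem:opt}
If $\varepsilon=\es$ and $E^j(1/(2N))$ does not occur, the auction of epoch $j$ ends in an optimal allocation.
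\end{lemma}
\begin{IEEEproof}
Let $\pi$ be the final allocation. Let $p_a$ be the final bid of the holder of $a$, with $p_a=0$ if $a$ is not held. No bid for $a$ lies in a higher cell than $p_a$, so
\begin{equation}
\label{eq:price}
b_{n,a}\le p_a+\es\qquad\text{for all }n,a.
\end{equation}
The last raise of link $n$ was on $\pi_n$, and it left $g_{n,\pi_n}\ge g_{n,a}-\es$ for every $a$. Together with~\eqref{eq:price}, this gives
\begin{equation}
\label{eq:slack}
p_{\pi_n}-p_a\le\hat q_{n,\pi_n}-\hat q_{n,a}+2\es.
\end{equation}
Replacing the two values by their means costs less than $1/(2N)$ for sampling and at most $2\es$ for dithering. As $4\es=1/(2N)$,
\[
p_{\pi_n}-p_a<q_{n,\pi_n}-q_{n,a}+1/N.
\]
Set $a=a_n^*$ and sum over $n$. The left side has a nonnegative sum, because $\pi$ uses every resource of positive price and the $a_n^*$ are distinct. Thus $0<W(\pi)-W^*+1$, and $\pi$ is optimal by~\eqref{eq:gap}.
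\end{IEEEproof}

\subsection{Proof of the Main Theorem}
Lemma~\ref{lem:time} and $\lambda=O(\ln(N\qb))$ give the claim about $L_2$. If epoch $j$ starts by time $T$, then $c_1(2^j-2)\le T$, so $j\le\log_2(2+T/c_1)$. A slot contributes at most $W^*$ to~\eqref{eq:regret}. Exploration and auctions therefore contribute at most the first term of~\eqref{eq:main}.

By Lemma~\ref{lem:opt}, exploitation phase $j$ contributes only when $E^j(1/(2N))$ occurs. By Lemma~\ref{lem:explore}, this has probability at most $8N^3e^{-0.725j}$. Since $2e^{-0.725}<0.97$, all exploitation phases together contribute at most
\[
8c_2N^3W^*\sum_{j\ge1}0.97^j<260\,c_2N^3W^*.
\]
This proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

\section{The Effect of $\varepsilon$-Scaling}
\label{sec:scaling}
Suppose now that iteration $i$ uses the step $\max\{\es,\zeta^{i-1}/4\}$, as in~\cite[Algorithm~3]{BWL}, which allows any $0<\zeta<1$. Holders keep their resources when the step shrinks. A bid made with a large step may therefore survive to the end, and~\eqref{eq:slack} need not hold. The obstacle is real.

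\begin{proposition}
\label{prop:slow}
There is a network of six links on which the protocol, with the phase lengths of Theorem~\ref{thm:main}, has regret $\Omega(T)$ for every $\zeta$ sufficiently close to $1$.
\end{proposition}

Fast scaling, on the other hand, costs only a constant factor.

\begin{theorem}
\label{thm:fast}
Let $\zeta\le1/4$. Then $R/N=O(N^3\ln N\ln T)$ under either of the following schedules:
\begin{enumerate}
\item[(a)] $L_1=10N^3\qb^2\dm^{-2}$ and $L_3^j=\Theta(2^{j/64})$;
\item[(b)] $L_1=640N^3\qb^2\dm^{-2}$ and $L_3^j=\Theta(2^j)$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:slow} and~\ref{app:fast}. Schedule (a) keeps the scaling rule and exploration length of~\cite{BWL}, and meets the hypothesis $L_3^j=O(2^j)$ stated there. We do not determine the largest admissible $\zeta$, nor whether the constant $10$ and doubling epochs can both be kept under fast scaling.

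\section{Conclusion}
\label{sec:conclusion}
The logarithmic regret of the protocol follows from one concentration bound, one count of bids and one sum of prices. The argument gives an explicit bound for every horizon, and it covers tied optima, dependent links and the case $KM>N$. It also shows that the rate of $\varepsilon$-scaling affects the correctness of the auction as well as its speed.

\appendices
\section{Proof of Proposition~\ref{prop:slow}}
\label{app:slow}
Take $N=6$, $K=3$ and $\qb=2$, and number the links and the resources $0,\dots,5$. The QoS is deterministic: $q_{n,n}=q_{n,n+1}=2$ for $1\le n\le4$, $q_{5,5}=1$, and all other values are zero. The allocation $n\mapsto n$ has welfare $9$, while the shift $n\mapsto n+1\bmod6$ has welfare $8$.

Suppose that every pair $(n,a)$ has been sampled, so that $\hat q_{n,a}=q_{n,a}+d_{n,a}$. With a fixed positive probability, the dithers satisfy the following conditions.
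\begin{itemize}
\item Link $0$ ranks resource $1$ first, by a margin $\delta_0$.
\item Link $n\in\{1,\dots,4\}$ prefers the odd one of its two valuable resources, by a margin $\delta_n$.
\item Link $5$ ranks resource $0$ second, and $d_{5,5}-d_{5,0}=\delta_5$.
\item $\delta_0>\dots>\delta_5>0$, with consecutive differences above a small fixed constant.
\end{itemize}
Note that $\delta_0\le2\es=1/24$.

A link $n\in\{1,\dots,4\}$ then alternates between its two valuable resources, starting with the odd one. For $k\le5$, its $k$-th bid is the sum of the $k$ steps it has used, plus $\delta_n$ if $k$ is odd. Call this a bid of \emph{level} $k$. Link $0$ opens with $1/4+\delta_0$ and link $5$ with $5/4+\delta_5$. We give these bids levels $1$ and $5$.

For $\zeta$ close to $1$, the first ten steps are close to $1/4$, so a higher level beats a lower one. At equal odd levels, the link with the smaller index has the larger bid. At equal even levels $k$, both bids lie just below $k/4$ and share a cell. In both cases the smaller index wins with probability at least $1/2$. When this happens in all seven such contests, the auction follows Table~\ref{tab:run} and ends in the shift.

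\begin{table}[t]
\caption{A suboptimal run. The entry $n\to a\,(k)$ is a bid of level $k$ by link $n$ for resource $a$.}
\label{tab:run}
\centering
\begin{tabular}{|c|l|c|}
\hline
Iteration & New bids & Left unassigned\\
\hline
1 & $0\to1\,(1)$, $1\to1\,(1)$, $2\to3\,(1)$, & \\
  & $3\to3\,(1)$, $4\to5\,(1)$, $5\to5\,(5)$ & $1,3,4$\\
2 & $1\to2\,(2)$, $3\to4\,(2)$, $4\to4\,(2)$ & $4$\\
3 & $4\to5\,(3)$ & $4$\\
4 & $4\to4\,(4)$ & $3$\\
5 & $3\to3\,(3)$ & $2$\\
6 & $2\to2\,(2)$ & $2$\\
7 & $2\to3\,(3)$ & $3$\\
8 & $3\to4\,(4)$ & $4$\\
9 & $4\to5\,(5)$ & $5$\\
10 & $5\to0$ & none\\
\hline
\end{tabular}
\end{table}

Each epoch is therefore suboptimal with probability bounded away from zero. Choose the largest $j$ with $c_22^j\le T/4$. Exploitation phase $j$ has length $\Omega(T)$. By Lemma~\ref{lem:time} and Markov's inequality, it ends before time $T$ with probability tending to one. Hence $R=\Omega(T)$.

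\section{Proof of Theorem~\ref{thm:fast}}
\label{app:fast}
Put $\theta=1/(16N)$. Under either schedule, $O(\ln T)$ epochs start by time $T$, and Lemma~\ref{lem:explore} gives $L_3^j\Pr(E^j(\theta))=O(N^3\,0.97^{j/64})$, which is summable. Lemma~\ref{lem:time} still applies. It remains to show that $\pi$ is optimal outside $E^j(\theta)$. There, every difference $\hat q_{n,a}-\hat q_{n,a'}$ is within $\omega=\theta+2\es=2.5\es$ of $q_{n,a}-q_{n,a'}$. Inequality~\eqref{eq:price} holds as before.

Call a link \emph{late} if its last raise used the step $\es$, and \emph{early} otherwise. A late link satisfies~\eqref{eq:slack}, so
\begin{equation}
\label{eq:late}
p_{\pi_n}-p_a\le q_{n,\pi_n}-q_{n,a}+4.5\es.
\end{equation}
If all links are late, we finish as in Lemma~\ref{lem:opt}. Assume that at most $N-1$ are late.

The steps used by an early link $n$ total at most $\sum_{i\ge1}\zeta^{i-1}/4\le1/3$. A raise replaces one of its profits by another one minus the step. By induction, each profit equals some $\hat q_{n,a'}$ minus a sum of steps from distinct raises of $n$. Apply this to the second-largest profit at the last raise. We obtain a resource $a'$ with $g_{n,\pi_n}\ge\hat q_{n,a'}-1/3$ and $g_{n,a}\le\hat q_{n,a'}$ for all $a$. With~\eqref{eq:price}, this yields
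\begin{equation}
\label{eq:early}
\begin{aligned}
p_{\pi_n}&\le q_{n,\pi_n}-q_{n,a'}+1/3+\omega,\\
p_a&\ge q_{n,a}-q_{n,a'}-\omega-\es.
\end{aligned}
\end{equation}

We now use a variant of the familiar rounding of dual prices in integral assignment problems. The interval $I=[-\omega-\es,\,1/3+\omega]$ has length $1/3+6\es<1$. Let $\phi$ be the continuous function that equals $k$ on $I+k$ for each integer $k$ and is linear in between. It is nondecreasing, it satisfies $\phi(y+1)=\phi(y)+1$, and its slope is at most $1/(2/3-6\es)$. Since the means are integers, \eqref{eq:late} and~\eqref{eq:early} give
\[
\phi(p_{\pi_n})-\phi(p_a)\le q_{n,\pi_n}-q_{n,a}+\eta_n,
\]
where $\eta_n=0$ for early links and $\eta_n=4.5\es/(2/3-6\es)$ for late links. The prices $\phi(p_a)$ are nonnegative and vanish on resources that are not held. Setting $a=a_n^*$ and summing over $n$, we get
\[
W^*-W(\pi)\le\sum_n\eta_n\le\frac{27(N-1)}{32N-36}<1,
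\]
because $N\ge2$. By~\eqref{eq:gap}, $\pi$ is optimal.

\begin{thebibliography}{9}
\bibitem{BWL}
T.~Boyarski, W.~Wang, and A.~Leshem, ``Distributed learning for optimal spectrum access in dense device-to-device ad-hoc networks,'' \emph{IEEE Trans. Signal Process.}, vol.~71, 2023, arXiv:2111.12581. Numbering refers to the version with this title.

\bibitem{Ber}
D.~P. Bertsekas, ``The auction algorithm: A distributed relaxation method for the assignment problem,'' \emph{Ann. Oper. Res.}, vol.~14, pp.~105--123, 1988.

\bibitem{NL}
O.~Naparstek and A.~Leshem, ``Fully distributed optimal channel assignment for open spectrum access,'' \emph{IEEE Trans. Signal Process.}, vol.~62, no.~2, 2014, arXiv:1312.7685.

\bibitem{FC}
A.~Feldinger and K.~Cohen, ``Distributed multi-user spectrum allocation in NOMA networks: A CSMA-based auction approach,'' arXiv:2612.26798, 2026.

\bibitem{NKJ}
N.~Nayyar, D.~Kalathil, and R.~Jain, ``On regret-optimal learning in decentralized multi-player multi-armed bandits,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~1, 2018, arXiv:1505.00553.

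\bibitem{ZBLN}
S.~M. Zafaruddin, I.~Bistritz, A.~Leshem, and D.~Niyato, ``Distributed learning for channel allocation over a shared spectrum,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~37, no.~10, 2019, arXiv:1902.06353.

\bibitem{Hoe}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963, Theorem~2.
\end{thebibliography}
\end{document}
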